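\documentclass{article}
\usepackage[text={155mm,220mm},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\cA{\mathcal{A}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\bX{\mathbf{X}}
\def\bx{\mathbf{x}}
\def\bbE{\mathbb{E}}
\def\dTV{d_{\sf TV}}
\def\dH{d_{\mathcal H}}
\def\dUH{d_{\mathcal{UH}}}
\def\dHp{d_{\mathbb H+}}
\def\ov{{\sf ov}}
\def\norm#1{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Elementary Proofs of Identifiability and Posterior Contraction\\
for Tree-Directed Topic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree-directed topic models are mixtures of latent Dirichlet allocation components that share topics
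along a rooted tree. Chakraborty, Lei and Nguyen (2024) showed that their latent structure is
identifiable and bounded its posterior contraction rate. We give short proofs of both results, using
no outside tools beyond Hoeffding's inequality and the Stone--Weierstrass theorem. Identifiability
follows from one formula that isolates all components at once. Contraction follows because the
likelihood is a polynomial with non-negative coefficients, which reduces the problem to testing one
parameter against another. The new argument also removes a geometric assumption, holds at every
sample size, and gives a faster rate.
\end{abstract}

\section{Introduction}

Topic models describe each document of a corpus as a blend of a few distributions over a vocabulary,
called topics \citep{blei2003}. Some topics are naturally specializations of others, and
\citet{blei2010} expressed this by placing the topics on a tree and assigning each document to a
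path. \citet{cln}, henceforth CLN, developed a statistical theory for finite trees. It has two main
conclusions: the component polytopes and their weights are identifiable (their Theorems 1 and 2),
and the posterior contracts around the true union of polytopes (their Theorem 5, deduced from their
Theorems 3 and 4).

The contraction theorem has by far the longer proof. It bounds Kullback--Leibler divergences by
Wasserstein distances, and these by Hausdorff distances, using three lemmas of \citet{nguyen2015}.
It then estimates prior concentration through an inequality of \citet{wong1995}, estimates the
Hellinger entropy, and applies Theorem 8.9 of \citet{ghosal2017}. The resulting density rate is
finally converted into a parameter rate by an inverse bound.

The aim of this paper is to show that most of this machinery can be avoided. With $m$ documents of
$n$ words, the likelihood is a polynomial of degree $N=m(n+1)$ with non-negative coefficients.
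Whatever the data, it therefore varies by a bounded factor on a cube of side $1/N$. Only polynomially
many cubes are needed, so it suffices to distinguish the truth from one alternative at a time. To do
so, we ask whether some document falls near a point that belongs to one support and is far from the
other.

Our contributions are the following.
\begin{itemize}
\item[(i)] One proof of both identifiability theorems of CLN, with no induction and no limit theorem
for document means. The converse implication in their statements is false without extra hypotheses;
we give counterexamples and prove a corrected form.
\item[(ii)] A self-contained proof of their contraction theorem, along with their density rate and
inverse bound, with no Kullback--Leibler estimates and no general contraction theorem.
\item[(iii)] A faster rate from the same proof. For a tree of depth $J$ and Dirichlet parameter
$\alpha$, put $q=(1\vee\alpha)J-1$. Up to logarithms, the rate improves from
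$m^{-1/(2q)}+n^{-1/(2q)}$ to $m^{-1/q}+n^{-1/2}$.
\end{itemize}

Section~\ref{sec:prelim} reviews earlier work and Section~\ref{sec:model} recalls the model.
Sections~\ref{sec:ident} and~\ref{sec:rate} state the results on identifiability and contraction,
and Section~\ref{sec:concl} concludes. The two appendices contain the full proofs.

\subsection*{Notations}
We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean norm, $B(y,r)$ for a closed Euclidean
ball, and $\dH$ for the Hausdorff distance. The probability simplex
$\Delta^{V-1}\subset\mathbb R^V$ has diameter at most $\sqrt2$. The symmetric Dirichlet law
$\mathrm{Dir}_J(\alpha)$ has density proportional to $\prod_k\beta_k^{\alpha-1}$ on $\Delta^{J-1}$.
For mass functions $p,p'$, the total variation and Hellinger distances are given by
$\dTV=1-\sum p\wedge p'$ and $h^2=1-\sum\sqrt{pp'}$.

\section{Preliminaries}\label{sec:prelim}

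\subsection{Latent Dirichlet allocation and its mixtures}
For a single latent Dirichlet allocation (LDA) component, \citet{nguyen2015} proved posterior
contraction of the topic polytope as $m,n\to\infty$. The device of separating two models by a small
ball, and controlling document means by Hoeffding's inequality, comes from that paper. CLN extended
it to unions of polytopes. We reuse it, applied to the whole corpus instead of one document.
\citet{do2025} and \citet{nguyenho2026} obtained results at fixed document length through Dirichlet
moment identities; these concern a single LDA component.

For mixtures, the idea that distinct affine hulls separate the components is due to CLN.
\citet[Proposition 1]{cn2026} extended it to mixtures of measures that are absolutely continuous on
their affine hulls, and observed that a representation with distinct hulls is the unique one with the
fewest components. Our identifiability proof is a shorter implementation of the same geometric idea.

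\subsection{Posterior bounds and support estimation}
Bounding a posterior by covering the parameter space and testing is classical
\citep{lecam1973,ghosal2000,birge2015}. So are pointwise brackets for the likelihood
\citep{barron1999} and summation over the cells of a partition \citep{walker2004}.
Lemma~\ref{lem:reduce} below is an instance of these ideas, made elementary by the polynomial form of
the likelihood. It is also well known that a mass bound $r^q$ on small balls leads to support
estimation at rate $(\log m/m)^{1/q}$ \citep{cuevas2004,chazal2013}.

No result of the papers above is used in our proofs. We use only the following two facts.
\begin{itemize}
\item \emph{Stone--Weierstrass.} Polynomials are uniformly dense in the continuous functions on
$\Delta^{V-1}$. Hence a probability measure on $\Delta^{V-1}$ is determined by its moments.
\item \emph{Hoeffding's inequality} \citep{hoeffding1963}. If $Y\sim\mathrm{Bin}(n,p)$ and $s>0$,
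then $P(|Y/n-p|\ge s)\le2e^{-2ns^2}$.
\end{itemize}

\section{Tree-Directed Topic Models}\label{sec:model}

Let $\cT$ be a finite rooted tree with $K$ nodes and $I$ root-to-leaf paths. A \emph{topic map} is an
injection $\rho$ from the nodes into $\Delta^{V-1}$. Denote the topics on path $i$ by
$\theta_{i1},\dots,\theta_{iJ_i}$. A parameter is a triple $\omega=(\cT,\rho,\pi)$ with
$\pi\in\Delta^{I-1}$, and each path also carries a Dirichlet parameter $\alpha_i>0$.

Put $L_i(\beta)=\sum_k\beta_k\theta_{ik}$. The \emph{component polytope} is
$\cS_i=L_i(\Delta^{J_i-1})$, and $\cA_i$ is its affine hull. The \emph{component measure} $G_i$ is
the law of $L_i(\beta)$ for $\beta\sim\mathrm{Dir}_{J_i}(\alpha_i)$. Its support is $\cS_i$, since
$L_i$ is continuous and the Dirichlet law has full support.

To generate a document, draw $\eta$ from $G=\sum_i\pi_iG_i$, and then draw $n$ words independently
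from $\eta$. The law $P_{n,\omega,\alpha}$ of the document has mass function
\begin{equation}\label{eq:model}
p_{n,\omega,\alpha}(x)=\int\prod_{j=1}^n\eta_{x_j}\,G(d\eta)
=\sum_{i=1}^I\pi_i\,\bbE_{\beta\sim\mathrm{Dir}_{J_i}(\alpha_i)}
\prod_{j=1}^n\Big(\sum_k\beta_k\theta_{ik,x_j}\Big),\qquad x\in[V]^n.
\end{equation}
The first expression drives identifiability, and the second drives contraction.

\section{Identifiability}\label{sec:ident}

Primes mark the objects attached to a second pair $(\omega',\alpha')$. When $I=I'$, CLN compare
parameters by
\[
\dHp(\omega,\omega')=\min_\sigma\sum_{i=1}^I
\Big[\dH(\cS_i,\cS'_{\sigma(i)})+|\pi_i-\pi'_{\sigma(i)}|\Big],
\]
where $\sigma$ ranges over the permutations of $[I]$. We keep their labels for the assumptions.
\begin{itemize}
\item[(A1)] For each $i$, every topic on path $i$ is an extreme point of $\cS_i$.
\item[(B1)] The hulls $\cA_1,\dots,\cA_I$ are pairwise distinct.
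\item[(B2)] $\pi_i>0$ for all $i$.
\end{itemize}
CLN state (B1) for hulls of equal dimension, which is the same condition. One hull may contain
another.

\begin{theorem}[CLN, Theorems 1 and 2]\label{thm:ident}
Let $\omega$ satisfy (B1) and (B2). Suppose either that $\omega'$ satisfies them too, or that $I'=I$.
Then (a), (b) and (c$^*$) are equivalent:
\begin{itemize}
\item[(a)] $\dTV(P_{n,\omega,\alpha},P_{n,\omega',\alpha'})=0$ for every $n$;
\item[(b)] $\dTV(P_{n,\omega,\alpha},P_{n,\omega',\alpha'})\to0$ as $n\to\infty$;
\item[(c$^*$)] $I=I'$, and some permutation $\sigma$ satisfies $\pi_i=\pi'_{\sigma(i)}$ and
$G_i=G'_{\sigma(i)}$ for all $i$.
\end{itemize}
Each of them implies
\begin{itemize}
\item[(c)] $I=I'$ and $\dHp(\omega,\omega')=0$.
\end{itemize}
Conversely, (c) implies (a) if both parameters satisfy (A1) and some minimizing permutation $\sigma$
in $\dHp$ has $\alpha_i=\alpha'_{\sigma(i)}$ for all $i$.
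\end{theorem}

\textit{Proof sketch:} Document probabilities are the moments of $G$, so they determine $G$. Each
$G_i$ gives every affine space mass $0$ or $1$. Hence, once the smaller hulls are deleted from a hull
$\cA$, what remains carries exactly the components whose hull is $\cA$. See
Appendix~\ref{app:ident}.

\begin{remark}
Two comments on the theorem are in order.
\begin{enumerate}
\item The identifiability assertion is (b)$\Rightarrow$(c), and it is proved under exactly the
hypotheses of CLN. Their proof uses characteristic functions, a Wasserstein comparison, densities
with respect to Hausdorff measure, and an induction that removes components in order of dimension.
None of these is needed here.
\item CLN also assert (c)$\Rightarrow$(a) unconditionally, but neither of our extra hypotheses can be
dropped. Take $V=2$ and one path with topics $(1,0)$ and $(0,1)$. The two-word document $(1,1)$ has
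probability $(\alpha+1)/(4\alpha+2)$, while $\dHp$ ignores $\alpha$. Next fix $\alpha$ and append a
third topic $(t,1-t)$ with $0<t<1$. The polytope does not depend on $t$, yet word $1$ has probability
$(1+t)/3$.
\end{enumerate}
\end{remark}

The polytopes in turn determine the hierarchy. Call a \emph{chain} a maximal sequence of nodes in
which each node after the first is the only child of its predecessor. The chains partition the tree.
Reordering the topics inside a chain leaves \eqref{eq:model} unchanged, an ambiguity noted by CLN.
There is no other ambiguity.

\begin{corollary}\label{cor:tree}
If (c) holds and both parameters satisfy (A1), then the two topic-labelled trees coincide up to the
order of the topics within each chain. In particular $\cT\cong\cT'$. The labelled trees coincide
exactly if no node of $\cT$ has exactly one child.
\end{corollary}

\section{Posterior Contraction Rates}\label{sec:rate}

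As in CLN, the tree is now fixed, every path has $J\ge2$ nodes, and all $\alpha_i$ equal a known
$\alpha$, which we drop from the notation. We view $\omega=(\rho,\pi)$ as a point of $[0,1]^D$, and
set
\[
D=KV+I,\qquad N=m(n+1),\qquad q=(1\vee\alpha)J-1\ge1.
\]
The corpus $\bX$ consists of $m$ independent documents, with mass function
$Q_\omega=p_{n,\omega}^{\otimes m}$. The true parameter $\omega_0=(\rho_0,\pi_0)$ lies in the support
of the prior $\Pi$, and $\bbE_0$ is expectation under $Q_{\omega_0}$. We assume that, for some
constants $c_0,c_1,c_2>0$,
\begin{itemize}
\item[(C1)] every entry of every topic is at least $c_0$ on the support of $\Pi$;
\item[(C2)] every path probability is at least $c_1$ on the support of $\Pi$;
\item[(C3)] $\Pi(\norm{\omega-\omega_0}_\infty\le\epsilon)\ge c_2\epsilon^D$ for $0<\epsilon\le1$.
\end{itemize}
Conditions (C1) and (C2) are those of CLN. Their prior mass condition at the true parameter gives
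(C3) for small $\epsilon$, even with the smaller exponent $K(V-1)+I-1$. Decreasing $c_2$ extends it
to all $\epsilon\le1$. Their non-obtuse corner condition is not needed. Put $c=c_0\wedge c_1$ and
$C_0=e^{2/c}/c_2$, and note that $C_0\ge1$.

We measure how hard it is to distinguish two parameters by their \emph{overlap}
\[
\ov(\omega,\omega')=\sum_{\bx}Q_\omega(\bx)\wedge Q_{\omega'}(\bx).
\]
The next lemma is the only Bayesian step in the paper.

\begin{lemma}\label{lem:reduce}
Under (C1)--(C3), for all $m,n\ge1$ and every non-empty measurable subset $U$ of the support of $\Pi$,
\[
\bbE_0\,\Pi(U\mid\bX)\le C_0N^{2D}\sup_{\omega\in U}\ov(\omega,\omega_0).
\]
\end{lemma}

\subsection{Density estimation}

Since $a\wedge b\le\sqrt{ab}$, we have $\ov(\omega,\omega_0)\le(1-h^2)^m\le e^{-mh^2}$, where
$h=h(p_{n,\omega},p_{n,\omega_0})$. Substituting this in Lemma~\ref{lem:reduce} proves the following.

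\begin{theorem}[CLN, Theorem 3]\label{thm:density}
Under (C1)--(C3), for all $m,n\ge1$,
\[
\bbE_0\,\Pi\Big(h(p_{n,\omega},p_{n,\omega_0})>\sqrt{(2D+1)(\log N)/m}\ \Big|\ \bX\Big)
\le\frac{C_0}{N}.
\]
\end{theorem}

As $\log N\le3\log(m\vee n)$ whenever $m\vee n\ge2$, this covers both the fixed-$n$ and the
increasing-$n$ statements of CLN. The theorem is not used below.

\subsection{Latent structure estimation}

The loss is the union Hausdorff metric $\dUH(\rho,\rho')=\dH(\cup_i\cS_i,\cup_i\cS'_i)$. To bound the
overlap in terms of it, we need each component to put mass near every point of its polytope.

\begin{lemma}\label{lem:ball}
There is $\kappa=\kappa(J,\alpha)>0$ such that $G_i(B(y,\sqrt2\,t))\ge\kappa t^q$ for all
$y\in\cS_i$ and $0<t\le1$.
\end{lemma}

This is the form of CLN's Lemma 5.2 that their theorems use. We prove it by shrinking the simplex
towards a point, which works regardless of the dimension of $\cS_i$.

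\begin{theorem}[CLN, Theorem 4, extended to a corpus]\label{thm:inverse}
Let all path probabilities of $\omega$ and $\omega'$ be at least $c_1$. Put $r=\dUH(\rho,\rho')$ and
$C_1=c_1\kappa6^{-q}$. Then for all $m,n\ge1$,
\[
\ov(\omega,\omega')\le(1-C_1r^q)^m+4Vm\,e^{-nr^2/(8V)}.
\]
\end{theorem}

For $m=1$ this reads $C_1r^q\le\dTV(p_{n,\omega},p_{n,\omega'})+4Ve^{-nr^2/(8V)}$. That is the
inverse bound of CLN, with $4V$ in place of $6V$ and no requirement that $r$ be small. Combining
Theorem~\ref{thm:inverse} with Lemma~\ref{lem:reduce} gives the contraction theorem.

\begin{theorem}[CLN, Theorem 5, with a faster rate]\label{thm:rate}
Assume (C1)--(C3). There is $C=C(V,D,J,\alpha,c_1)$ such that for all $m,n\ge1$,
\begin{equation}\label{eq:rate}
\bbE_0\,\Pi\big(\dUH(\rho,\rho_0)>C\delta_{m,n}\mid\bX\big)\le\frac{(1+4V)C_0}{N},
\qquad
\delta_{m,n}=\Big(\frac{\log N}{m}\Big)^{1/q}+\Big(\frac{\log N}{n}\Big)^{1/2}.
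\end{equation}
In particular, $\Pi(\dUH(\rho,\rho_0)>5C\epsilon_{m,n}\mid\bX)\to0$ in probability as
$m,n\to\infty$, where
\[
\epsilon_{m,n}=\Big[\log(m\vee n)\Big(\frac1m+\frac1n\Big)\Big]^{1/(2q)}
\]
is the rate of CLN.
\end{theorem}

\begin{remark}
We compare the result with the original one.
\begin{enumerate}
\item The gain in $m$ comes from bypassing the density rate. The density route detects a total
variation gap of size $r^q$ only when $mr^{2q}$ is large. But the gap here comes from a region that
one of the two models almost never visits, and such a region is detected as soon as $mr^q$ is large.
\item For $J=3$ and $\alpha\le1$, the setting of the rate simulations in CLN, the exponent improves
from $1/4$ to $1/2$. We make no claim that \eqref{eq:rate} is optimal.
\item The Dirichlet law enters only through Lemma~\ref{lem:ball}. Any known law of $\beta$ satisfying
that bound may replace it.
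\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:concl}

The identifiability and contraction theorems for tree-directed topic models follow from two readings
of \eqref{eq:model}: as a moment of the mixing measure, and as a polynomial with non-negative
coefficients in the parameters. Our parameter rate, like that of CLN, needs $n\to\infty$, and their
conjecture of a parametric rate at fixed $n$ is not addressed here. Lemma~\ref{lem:reduce} holds for
every $n$, so a sharper bound on the overlap would translate directly into a sharper rate.

\appendix

\section{Proofs in Section \ref{sec:ident}}

\subsection{Proof of Theorem \ref{thm:ident}}\label{app:ident}
\begin{proof}
Clearly (c$^*$)$\Rightarrow$(a)$\Rightarrow$(b), and taking supports gives (c$^*$)$\Rightarrow$(c).
We prove (b)$\Rightarrow$(c$^*$). We may assume $I'\le I$, because the hypotheses are symmetric in
$\omega$ and $\omega'$ when $I'\ne I$.

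\textbf{Step 1: moments.} Deleting the last word cannot increase total variation, so the distance in
(b) is non-decreasing in $n$. It therefore vanishes for every $n$. By \eqref{eq:model}, $G$ and $G'$
have the same moments, so $G=G'$.

\textbf{Step 2: restriction.} For any affine space $\cA$,
\begin{equation}\label{eq:01}
G_i(\cA)=1\ \text{ if }\cA_i\subseteq\cA,\qquad G_i(\cA)=0\ \text{ otherwise}.
\end{equation}
The first case is clear. In the second, some affine function $f$ vanishes on $\cA$ but not at every
$\theta_{ik}$. Then $f(L_i(\beta))=\sum_k\beta_kf(\theta_{ik})$ is a non-zero linear form in $\beta$,
and its zero set in the simplex has Dirichlet measure zero.

Let $\cA^\circ$ be what remains of $\cA$ after deleting each of the finitely many hulls
$\cA_i,\cA'_j$ that it properly contains. If $\cA_i=\cA$, then $G_i(\cA^\circ)=1$ by \eqref{eq:01}.
Otherwise $G_i(\cA^\circ)=0$, because either $\cA_i\not\subseteq\cA$ or $\cA_i$ has been deleted. The
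same holds for each $G'_j$. Restricting the identity $G=G'$ to $\cA_i^\circ$ and using (B1), we get
\begin{equation}\label{eq:restrict}
\pi_iG_i=\sum_{j:\ \cA'_j=\cA_i}\pi'_jG'_j\qquad\text{for every }i\in[I].
\end{equation}

\textbf{Step 3: counting.} The $I$ index sets in \eqref{eq:restrict} are disjoint by (B1) and
non-empty by (B2). They lie in $[I']$ and $I'\le I$, so $I'=I$ and each is a singleton
$\{\sigma(i)\}$. Comparing total masses gives $\pi_i=\pi'_{\sigma(i)}$, and then
$G_i=G'_{\sigma(i)}$. This is (c$^*$).

For the last assertion, (A1) and the injectivity of $\rho$ show that path $i$ lists each extreme point
of $\cS_i$ exactly once, and nothing else. The Dirichlet law is symmetric, so $\cS_i$ and $\alpha_i$
determine $G_i$. Under the stated hypotheses, (c) thus implies (c$^*$).
\end{proof}

\subsection{Proof of Corollary \ref{cor:tree}}
\begin{proof}
Relabel the paths so that $\cS_i=\cS'_i$. By (A1), the topics on path $i$ are the extreme points of
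$\cS_i$ in both trees. So the trees have the same topics, and each topic $\theta$ lies on the same
non-empty set $\Lambda(\theta)\subseteq[I]$ of paths in both.

If neither of two distinct nodes is an ancestor of the other, their sets $\Lambda$ are disjoint. The
set of a child is contained in that of its parent, with equality exactly for an only child. Hence the
chains are the classes of topics with equal $\Lambda$, and one chain lies above another exactly when
its set strictly contains the other's. An edge between chains joins the last node of one chain to the
first node of a chain immediately below it. Only the order within chains is left undetermined.
\end{proof}

\section{Proofs in Section \ref{sec:rate}}

\subsection{Proof of Lemma \ref{lem:reduce}}
\begin{proof}
By \eqref{eq:model}, for each corpus $\bx$ the likelihood $Q_\omega(\bx)$ is a homogeneous polynomial
of degree $N$ in the coordinates of $\omega$, with non-negative coefficients. On the support of $\Pi$
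all coordinates are at least $c$, and $Q_\omega(\bx)>0$. If two points of the support satisfy
$\norm{\omega-\omega'}_\infty\le1/N$, then $\omega\le(1+\frac1{cN})\omega'$ coordinatewise, and so
\begin{equation}\label{eq:flat}
Q_\omega(\bx)\le\Big(1+\frac1{cN}\Big)^NQ_{\omega'}(\bx)\le e^{1/c}Q_{\omega'}(\bx).
\end{equation}

Cut $(0,1]^D$ into $N^D$ half-open cubes of side $1/N$. This splits $U$ into at most $N^D$ non-empty
pieces $U_k$. Pick $\omega_k\in U_k$. We apply \eqref{eq:flat} near $\omega_k$ in the numerator of
Bayes' formula, and \eqref{eq:flat} near $\omega_0$ together with (C3) in the denominator:
\[
\Pi(U_k\mid\bx)=\frac{\int_{U_k}Q_\omega(\bx)\,\Pi(d\omega)}{\int Q_\omega(\bx)\,\Pi(d\omega)}
\le\frac{e^{1/c}\,Q_{\omega_k}(\bx)}{c_2N^{-D}e^{-1/c}\,Q_{\omega_0}(\bx)}
=C_0N^D\,\frac{Q_{\omega_k}(\bx)}{Q_{\omega_0}(\bx)}.
\]
We also have $\Pi(U_k\mid\bx)\le1\le C_0N^D$. Together the two bounds give
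\[
Q_{\omega_0}(\bx)\,\Pi(U_k\mid\bx)\le C_0N^D\,\big(Q_{\omega_k}(\bx)\wedge Q_{\omega_0}(\bx)\big).
\]
Summing over $\bx$ and $k$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ball}}
\begin{proof}
Let $a=1\vee\alpha$, and let $f_a$ and $f_\alpha$ be the densities of $\mathrm{Dir}_J(a)$ and
$\mathrm{Dir}_J(\alpha)$. Then $f_\alpha\ge\kappa f_a$ for some $\kappa(J,\alpha)>0$. Indeed, the two
are equal if $\alpha\ge1$, while for $\alpha<1$ the density $f_a$ is constant and
$\prod_k\beta_k^{\alpha-1}\ge1$.

Write $y=L_i(b)$ with $b\in\Delta^{J-1}$, and let $H(\gamma)=(1-t)b+t\gamma$. This map sends
$\Delta^{J-1}$ injectively into itself, with Jacobian $t^{J-1}$. Since $H(\gamma)\ge t\gamma$
coordinatewise and $a\ge1$, we have $f_a(H(\gamma))\ge t^{(a-1)J}f_a(\gamma)$. Moreover,
$\norm{L_i(H(\gamma))-y}=t\norm{L_i(\gamma)-y}\le\sqrt2\,t$. Therefore
\[
G_i\big(B(y,\sqrt2\,t)\big)\ge\kappa\int_{H(\Delta^{J-1})}f_a
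\ge\kappa\,t^{J-1}\,t^{(a-1)J}=\kappa t^q.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:inverse}}
\begin{proof}
The case $r=0$ is trivial, so let $r>0$. By compactness, after exchanging $\omega$ and $\omega'$ if
necessary, there are $i$ and $y\in\cS_i$ such that $y$ is at distance $r$ from $\cup_j\cS'_j$. As
$\sqrt2/6<1/4$, Lemma~\ref{lem:ball} with $t=r/6$ gives $G(B(y,r/4))\ge C_1r^q$.

Let $\eta_\ell$ be the latent vector of document $\ell$, and let $\hat\eta_\ell$ be its vector of
observed word frequencies. Consider the events
\[
E=\Big\{\min_\ell\norm{\hat\eta_\ell-y}<r/2\Big\},\qquad
F=\Big\{\max_\ell\norm{\hat\eta_\ell-\eta_\ell}\ge r/4\Big\}.
\]
On $F$, one of the $Vm$ frequencies differs from its conditional mean by at least $r/(4\sqrt V)$. By
Hoeffding's inequality, conditionally on the $\eta_\ell$, the event $F$ has probability at most
$\tau=2Vm\,e^{-nr^2/(8V)}$ under either parameter.

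Under $\omega'$, every $\eta_\ell$ is at distance at least $r$ from $y$, so $E$ implies $F$. Under
$\omega$, if $E$ fails, then either $F$ occurs or all $m$ independent vectors $\eta_\ell$ miss
$B(y,r/4)$. Since $E$ depends only on the corpus,
\[
\ov(\omega,\omega')\le Q_\omega(E^c)+Q_{\omega'}(E)\le(1-C_1r^q)^m+2\tau.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}
\begin{proof}
Choose $C>0$ with $C_1C^q\ge2D+1$ and $C^2\ge8V(2D+2)$. Let $\omega$ be in the support of $\Pi$, with
$r=\dUH(\rho,\rho_0)>C\delta_{m,n}$. Then $mC_1r^q\ge(2D+1)\log N$ and
$nr^2/(8V)\ge(2D+2)\log N$. As $m\le N$, Theorem~\ref{thm:inverse} gives
$\ov(\omega,\omega_0)\le(1+4V)N^{-2D-1}$. Lemma~\ref{lem:reduce} now yields \eqref{eq:rate}.

For the last assertion, let $m\vee n\ge2$ and $s=\log(m\vee n)(1/m+1/n)$. If $s\le1$, then
$\log N\le3\log(m\vee n)$ and $q\ge1$ give
\[
\delta_{m,n}\le(3s)^{1/q}+(3s)^{1/2}\le5s^{1/(2q)}=5\epsilon_{m,n}.
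\]
If $s>1$, then $5C\epsilon_{m,n}>\sqrt2$, so the event $\{\dUH(\rho,\rho_0)>5C\epsilon_{m,n}\}$ is
empty. In both cases its expected posterior mass is at most $(1+4V)C_0/N$. Markov's inequality gives
convergence in probability.
\end{proof}

\end{document}
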